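# The Worst-Case Cost of a Differentially Private WordPiece Vocabulary, With and Without Repetitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoory et al. (2021) learn a private WordPiece vocabulary from a noisy word histogram. They count each word once per $N$-word example, which lowers the noise from order $N$ to order $\sqrt N$. We ask whether this saving carries over to the vocabulary, judged by the number of tokens it spends in excess of the best vocabulary of size $K$. For whole-word vocabularies it does. For subword vocabularies with long words and a large alphabet, we show that no algorithm retains it in the worst case, even if no two-letter string repeats within an example.

Specifically, let words have at most $\ell$ letters, with $\ell\ge N^\gamma$ and $K\ge N^{1+\gamma}$ for a constant $\gamma>0$. Let $\epsilon\le1$, let the alphabet have at least $\ell K$ letters, and let the corpus size and $1/\delta$ be sufficiently large but polynomial in $N$. Then the optimal excess is $\Theta(N\ell K\log N/\epsilon)$, with or without repetitions. For words of $(\log N)^a$ letters, and sufficiently large vocabularies, alphabets and corpora, we prove a lower bound of $N^{1-1/a-o(1)}K/\epsilon$ that also holds under shortest segmentation. The proofs store a locally decodable code in the vocabulary and let the tokenizer decode it.

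## 1 Introduction

A language model adapted to a new domain often benefits from a vocabulary learned on that domain. When the text is sensitive, the vocabulary needs the same protection as the model weights. Hoory et al. (2021) gave the first differentially private (DP) WordPiece algorithm. It adds Gaussian noise to the word histogram, discards the small entries, and passes the rest to the usual trainer.

The amount of noise rests on one heuristic. The unit of privacy is an example of $N$ words, and each distinct word in it is counted once. An example then moves the histogram by at most $\sqrt N$ in Euclidean norm, whereas $N$ copies of one word would move it by $N$. Hoory et al. evaluate the result empirically and leave tighter bounds for future work.

Subwords pose an obvious difficulty, since $N$ distinct words may share one stem. The natural response is to limit the contribution of an example to every substring, and private substring counts do then have square-root error (Bernardini et al., 2025). One would therefore expect the $\sqrt N$ saving to return on text in which no candidate token occurs twice in an example.

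In this work we show that this expectation fails in the worst case. We measure a vocabulary by its excess token count over the best one of size $K$. On repetition-free text with words of at most $\ell$ letters, the histogram of Hoory et al. selects whole words with excess $\tilde O(\sqrt N\ell K/\epsilon)$ (Section 3.2). For subwords, we give an exponential-time algorithm with excess $\tilde O(N\ell K/\epsilon)$ on arbitrary text (Section 3.3). Our main result is that, in the regime described in the abstract, this algorithm is optimal up to a constant factor, logarithm included, even on repetition-free text (Section 5.2). Over large alphabets, words of polylogarithmic length already rule out the $\sqrt N$ rate (Section 5.1).

The main technical challenge is that a repetition-free example touches each token only once. To make one decision worth $N$ words to an example, we must spread that decision over $N$ different tokens. Plain replication leaves room for only $K/N$ decisions, and the factor $N$ cancels. A locally decodable code of constant rate lets $K$ tokens hold $\Omega(K)$ decisions, each readable in $N$ disjoint ways. We design words whose segmentation performs the reading.

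## 2 Previous Work

We review private vocabulary learning first, and then the lower bounds and techniques closest to ours.

### 2.1 Learning Vocabularies Privately

**Definition 1** (Dwork et al., 2006). *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if, whenever $D'$ is obtained from $D$ by adding or removing one example, every event $E$ satisfies*
$$\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta .$$

Thresholded noisy histograms go back to Korolova et al. (2009). Gopi et al. (2020) and Wilkins et al. (2022) analyze Gaussian versions, and Harrison and Manurangsi (2026) improve the selection rule. Ponomareva et al. (2022) apply the histogram approach to SentencePiece, while Bagdasaryan et al. (2022) train a tokenizer on samples from a private model. We know of no earlier bounds on the optimal token count of a private subword vocabulary.

### 2.2 Proving Lower Bounds

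The closest results concern counting and selection. For documents of length $m$ under $(\epsilon,\delta)$-DP, Bernardini et al. (2025) show that the optimal error of substring counts is $\tilde\Theta(m)$, and that it falls to $\tilde\Theta(\sqrt m)$ when each document counts once per pattern. Their linear lower bound relies on repetition. Dick et al. (2026) prove $\tilde\Omega(K/\epsilon)$ lower bounds for top-$K$ selection and hitting set over unknown domains, which do not grow with the size of an example. Our main bound grows linearly with that size and uses no repetition.

Several of our ingredients are borrowed. Forcing tokens into a vocabulary with frequent words is standard in hardness proofs for tokenization (Whittington et al., 2025; Ion et al., 2026). Our privacy argument is a reconstruction argument in the tradition of Dinur and Nissim (2003). Disjoint recovery sets are central to locally decodable codes (Katz and Trevisan, 2000), and we use the classical affine-geometry codes, viewed as lifted codes by Guo et al. (2013). Briët et al. (2017) showed that locally decodable codes are what prevents random low-influence functions from concentrating uniformly. Our construction can be seen as an instance of that principle in private tokenization.

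## 3 Learning Differentially Private Vocabularies

In this section we define the excess of a vocabulary and prove two upper bounds on it. Throughout, $0<\epsilon\le1$ and $0<\delta\le\epsilon/60$, and $\log$ is to base two.

### 3.1 Problem Formulation

A *word* is a nonempty string of at most $\ell$ letters from a public finite alphabet $\Sigma$. An *example* is a tuple of at most $N$ words, and a *corpus* is a multiset of examples.

A *piece* is a string of at least two letters. As in BERT, it is marked either *initial*, in which case it matches only at the start of a word, or *continuing*, in which case it matches only elsewhere. A *vocabulary* $V$ is a set of pieces. Single letters are always available as tokens and do not count toward its size. We consider two ways to segment a word:

- *WordPiece segmentation* moves from left to right and always takes the longest matching token. This is our default.
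- *Shortest segmentation* uses as few tokens as possible.

Let $\mathrm{tok}_V(D)$ be the total number of tokens in the words of $D$, and let $\mathrm{OPT}_K(D)=\min_{|V|\le K}\mathrm{tok}_V(D)$. The *excess* of an algorithm $\mathcal A$ on $D$ is
$$\mathbb E\,\mathrm{tok}_{\mathcal A(D)}(D)-\mathrm{OPT}_K(D).$$

**Definition 2.** *An example is repetition-free if no two-letter string occurs at two different places in its words. A corpus is repetition-free if all of its examples are.*

Every piece occurs at most once in such an example. Counting words or pieces once per example therefore discards nothing that affects the choice of vocabulary.

Let $\mathcal E(n)$ be the infimum, over $(\epsilon,\delta)$-DP algorithms that output at most $K$ pieces, of the largest excess on a corpus of at most $n$ examples. Let $\mathcal E_{\rm rf}(n)$ be the same quantity when both privacy and utility are required only for repetition-free corpora. Clearly $\mathcal E_{\rm rf}(n)\le\mathcal E(n)$.

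### 3.2 Constructing a whole-word vocabulary

In this subsection only, suppose that a vocabulary is a set of words, and that a word $w$ costs one token if it is listed and $|w|$ tokens otherwise.

The histogram $h$ of Hoory et al. adds $\mathcal N(0,\sigma^2)$ noise to each nonzero count and erases the entries below a threshold $C$. It is $(\epsilon,\delta)$-DP for suitable $\sigma=O(\sqrt{N\log(1/\delta)}/\epsilon)$ and $C=O(\sigma\sqrt{\log(N/\delta)})$ (Hoory et al., 2021, Theorem 1; Wilkins et al., 2022).

**Proposition 1.** *On repetition-free corpora of at most $n$ examples, choosing the $K$ words with the largest $(|w|-1)h(w)$ has whole-word excess $O(\sqrt N\,\ell K\log(nN/\delta)/\epsilon)$.*

*Proof.* Let $\Delta$ be the largest error of $h$ on a word of at least two letters. At most $nN$ counts receive noise, so $\mathbb E\Delta\le C+\sigma\sqrt{2\ln(2nN)}$. The number of tokens saved by any $K$ words is estimated to within $K\ell\Delta$. The excess is therefore at most $2K\ell\,\mathbb E\Delta$. □

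**The published threshold.** The formula $C=1+\sigma\,\mathrm{erf}^{-1}(1-\delta/N)$ of Hoory et al. lacks a factor $\sqrt2$ in front of $\sigma$. With their $\sigma=200$ and $C=982.5$, an example of 256 new words places one of them in the histogram with probability about $10^{-4}$, far above their $\delta=10^{-9}$. Restoring the factor gives $C\approx1390$ and leaves the orders of magnitude above unchanged.

### 3.3 Constructing a subword vocabulary

A thresholded word histogram cannot find a frequent stem that occurs only inside rare words. We therefore select the pieces directly. We use the exponential mechanism (McSherry and Talwar, 2007), restricted to candidates that occur in the data, in the spirit of the choosing mechanism of Beimel et al. (2013).

Set $\theta=\delta/(8N\ell^2)$. Among the sets $V$ of at most $K$ pieces that occur in $D$, output $V$ with probability proportional to
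$$\theta^{|V|}\exp\left(-\frac{\epsilon}{N\ell}\,\mathrm{tok}_V(D)\right).$$

**Theorem 1.** *Under either segmentation rule, this algorithm is $(\epsilon,\delta)$-DP, and its excess on every corpus of at most $n$ examples is at most*
$$\frac{N\ell K}{\epsilon}\,\ln\big(8N\ell^2(n+1/\delta)\big).$$

*Proof.* Let $D'$ be $D$ with an added example $X$, and let $P,P'$ be the output distributions on $D,D'$. Let $G$ be the event that all output pieces occur in $D$. On $G$, adding $X$ multiplies each weight by a number in $[e^{-\epsilon},1]$. Hence $P'(\cdot\mid G)$ and $P$ agree within a factor $e^\epsilon$.

Consider a piece that occurs in $X$ but not in $D$. Deleting it from $V$ changes $\mathrm{tok}_V(D')$ by at most $N\ell$, so it is output with probability at most $\theta e^\epsilon$. There are at most $N\ell^2$ such pieces, so $P'(G^c)\le e^\epsilon\delta/8$. For every event $E$,
$$P'(E)\le e^\epsilon P(E)+P'(G^c),\qquad P(E)\le e^\epsilon\big(P'(E)+P'(G^c)\big).$$
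Privacy follows because $e^{2\epsilon}<8$.

At most $nN\ell^2$ pieces occur in $D$, so $\sum_V\theta^{|V|}\le\sum_{j\le K}(n\delta)^j/j!\le(1+n\delta)^K$. The normalizing constant is at least the weight of an optimal vocabulary. Therefore
$$\mathbb E\exp\left(\frac{\epsilon}{N\ell}\big(\mathrm{tok}_V(D)-\mathrm{OPT}_K(D)\big)\right)\le\left(\frac{1+n\delta}{\theta}\right)^K,$$
and Jensen's inequality finishes the proof. □

## 4 Lower Bound Setup

Both lower bounds use the same codes and the same form of corpus. We describe these first, and then isolate the only step that uses privacy.

**Codes.** An *$(M,k,q,N)$-code* is a linear map $\mathrm{Enc}:\mathbb F_2^k\to\mathbb F_2^M$ with the following property. For each $i\in[k]$ there are pairwise disjoint *recovery sets* $Q_{i,1},\dots,Q_{i,N}\subseteq[M]$, each of size at most $q$, such that
$$\bigoplus_{x\in Q_{i,\nu}}\mathrm{Enc}(s)_x=s_i\qquad\text{for all }s\text{ and }\nu. \tag{1}$$
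Its *rate* is $\rho=k/M$. Necessarily $k\le M$ and $N\le M$. Appendix A recalls the proof of the following known fact.

**Lemma 1.** *If $p\ge2$ is a power of two, $t\ge2$ and $N\le p^{t-1}$, then there is a $(p^t,k,p-1,N)$-code of rate at least $1/(2\cdot t!)$.*

We always take the least $t$ with $p^{t-1}\ge N$. Then $M<p^2N$ and $t\le2+\log N/\log p$.

**Hard corpora.** Each construction specifies a fixed corpus of *anchor* examples, and two *probe* examples $X_{u,0},X_{u,1}$ for each of $d$ indices $u$. Put $g=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. For a secret $s\in\{0,1\}^d$, the corpus $D_s$ consists of the anchors and $g$ copies of each $X_{u,s_u}$.

The words use a special letter $\diamond$, which is never adjacent to itself. Every other letter occurs at most once in each example. Such examples are repetition-free. All pieces named in the constructions are continuing pieces.

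**Lemma 2.** *Let $\varphi_{u,0},\varphi_{u,1}$ map vocabularies to $[0,N]$. Let $s$ be uniform and let $V=\mathcal A(D_s)$, where $\mathcal A$ is $(\epsilon,\delta)$-DP on repetition-free corpora. Then*
$$\mathbb E\sum_u\varphi_{u,s_u}(V)\ \ge\ \frac19\left(\mathbb E\sum_u\big(\varphi_{u,0}(V)+\varphi_{u,1}(V)\big)-\frac{dN}4\right).$$

*Proof.* Flipping $s_u$ takes $2g$ additions and removals. By group privacy, the two output distributions satisfy the inequality of Definition 1 with factor $e^2$ and additive term $2ge^2\delta\le1/4$. Flipping $s_u$ also preserves the distribution of $s$, so
$$\mathbb E\,\varphi_{u,1-s_u}(V)\le e^2\,\mathbb E\,\varphi_{u,s_u}(V)+N/4 .$$
Add $\mathbb E\,\varphi_{u,s_u}(V)$ to both sides, use $1+e^2<9$, and sum over $u$. □

## 5 Results

We give two constructions. The first uses short words and applies to both segmentation rules. The second exploits longest-match segmentation to gain a further factor $\ell\log N$, which makes the bound tight.

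### 5.1 Storing a Code in the Vocabulary

Between two strings, the letter $\diamond$ may join the token on its left or the token on its right. This choice carries one bit along the word, and we use it to compute the sum (1).

**Theorem 2.** *Suppose that there is an $(M,k,q,N)$-code of rate $\rho$. Let $\ell\ge3q+2$, let $K\ge2M$ be even, and let $|\Sigma|\ge10K$ and $n\ge33qkK/(N\epsilon)$. Then, under either segmentation rule,*
$$\mathcal E_{\rm rf}(n)\ \ge\ \frac{\rho NK}{96\,\epsilon}.$$

*Proof.* **Cells.** Create $K/2$ *cells*, each owning 19 letters. Two of the letters of cell $x$ form its *core* $y_x$, and a third is denoted $o_x$. The other sixteen are the first letters of sixteen *anchor words*. In these words the first letter is followed by
$$y_x\ \ (2\text{ words}),\qquad \diamond y_x\ \ (4\text{ words}),\qquad y_x\diamond\ \ (4\text{ words}),\qquad \diamond y_x\diamond\ \ (6\text{ words}).$$
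Define two pairs of pieces,
$$P_x^0=\{\diamond y_x,\ y_x\diamond\},\qquad P_x^1=\{y_x,\ \diamond y_x\diamond\}.$$
Appendix B verifies the following by a short case analysis.

**Lemma 3.** *With $P_x^0$ or $P_x^1$, the anchor words of $x$ take 40 tokens under either rule. With any other set $P$ of pieces, they take at least $55-7|P|$ tokens.*

**The corpus.** Let $J=\lfloor K/(2M)\rfloor$. Identify $J$ disjoint groups of $M$ cells with the coordinates of $J$ copies of the code. There is an index $u=(j,i)$ for each copy $j$ and each $i\in[k]$, so $d=Jk\ge\rho K/4$.

Let $x_1,\dots,x_m$ be the cells of $Q_{i,\nu}$ in copy $j$. The $\nu$-th word of $X_{u,0}$ is
$$o_{x_1}\diamond y_{x_1}\diamond y_{x_2}\cdots\diamond y_{x_m},$$
and the $\nu$-th word of $X_{u,1}$ is the same word followed by $\diamond$. Both have at most $3q+2$ letters. The recovery sets are disjoint, so only $\diamond$ repeats in a probe example.

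Each of the sixteen kinds of anchor word has one instance per cell. Pack the words of each kind into at most $K/N$ examples, and take $W=gk(q+1)$ copies of these examples. Then $D_s$ has at most $16WK/N+gd\le n$ examples.

**Reading a parity.** Suppose that the pieces of the vocabulary that match in a probe word all lie in $P_{x_1}^{\alpha_1}\cup\dots\cup P_{x_m}^{\alpha_m}$, for some bits $\alpha_1,\dots,\alpha_m$. The first letter is a token by itself, and no token meets two cores. So every segmentation has at least $m+1$ tokens. Call it *perfect* if it has exactly $m+1$. In that case each core lies inside one piece, and these pieces cover every $\diamond$.

Read a perfect segmentation from left to right. Between cores, say that the *state* is 1 if the last token consumed the following $\diamond$, and 0 otherwise. The initial state is 0. Each pair has exactly one piece that starts with $\diamond$, so the state determines the next piece. The pieces of $P_x^0$ preserve the state, and those of $P_x^1$ flip it. Hence only the variant of the word indexed by $\alpha_1\oplus\dots\oplus\alpha_m$ can have a perfect segmentation. If all $m$ pairs are in the vocabulary, WordPiece finds that segmentation, because exactly one piece matches at each step after the first letter.

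**A good vocabulary.** Given $s$, encode the $k$ secret bits of each copy. Give each cell the pair indexed by its codeword bit, and give unused cells the pair $P^0_x$. This vocabulary has $K$ pieces. By (1), WordPiece segments every probe word of $D_s$ perfectly. Writing $Z$ for the sum of $m+1$ over all pairs $(u,\nu)$, we obtain under either rule
$$\mathrm{OPT}_K(D_s)\le20KW+gZ. \tag{2}$$

**An arbitrary vocabulary.** Let $|V|\le K$, and discard the pieces that occur in no word of the construction. Every remaining piece contains a letter other than $\diamond$. Assign it to the cell that owns its first such letter, and let $V_x$ be the set assigned to $x$. Call $x$ *improper* if $V_x$ is neither $P_x^0$ nor $P_x^1$, and let $\mu$ be the number of improper cells.

Only pieces of $V_x$ occur in the anchor words of $x$. By Lemma 3, these words take at least $54-7|V_x|$ tokens, and one more if $x$ is improper. Summing over cells, the anchors take at least $W(20K+\mu)$ tokens.

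Call $(u,\nu)$ *spoiled* if its words use an improper cell. A cell lies in at most one recovery set for each $i$, so at most $k\mu$ pairs are spoiled. For $e\in\{0,1\}$, let $\varphi_{u,e}(V)$ count the $\nu$ for which $(u,\nu)$ is unspoiled and the $\nu$-th word of $X_{u,e}$ has no perfect segmentation. The parity argument applies to every unspoiled pair, so
$$\sum_u\big(\varphi_{u,0}(V)+\varphi_{u,1}(V)\big)\ge dN-k\mu .$$
A spoiled word takes at least $1\ge m+1-q$ tokens. Together with (2), this gives
$$\mathrm{tok}_V(D_s)-\mathrm{OPT}_K(D_s)\ \ge\ W\mu-gqk\mu+g\sum_u\varphi_{u,s_u}(V).$$
By Lemma 2, the excess averaged over $s$ is at least
$$gk\,\mathbb E\mu+\frac g9\left(\frac{3dN}4-k\,\mathbb E\mu\right)\ \ge\ \frac{gdN}{12}\ \ge\ \frac{\rho NK}{96\,\epsilon}.\qquad\square$$

**Corollary 1.** *Fix $a>1$. Let $\ell\ge(\log N)^a$, let $K\ge N(\log N)^{2a}$ be even, and let $|\Sigma|\ge10K$ and $n\ge2K(\log N)^{3a}/\epsilon$. Under either rule, as $N\to\infty$,*
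$$\mathcal E_{\rm rf}(n)\ge N^{1-1/a-o(1)}K/\epsilon .$$

*Proof.* Apply Lemma 1 with the largest power of two $p$ such that $3p\le(\log N)^a$. The hypotheses of Theorem 2 follow from $q<p$ and $k\le M<p^2N$. Moreover, $t\le(1+o(1))\log N/(a\log\log N)$, so $t!\le t^t\le N^{1/a+o(1)}$. □

For polylogarithmic $\ell$ and $a>2$, the exponent of $N$ already exceeds the exponent $1/2$ of Proposition 1.

### 5.2 Matching the Upper Bound for WordPiece

We strengthen the construction in two ways. A wrong parity will now break half of the word into single letters. In addition, a piece will store $b$ bits in its length.

**Theorem 3.** *Suppose that there is an $(M,k,q,N)$-code of rate $\rho$, and let $b\ge1$ be an integer such that*
$$\ell\ge100\cdot2^bq,\qquad K\ge10^6\,b\,2^bM,\qquad \rho bN\ge3000,\qquad|\Sigma|\ge\ell K .$$
*Let $\mathcal A$ be $(\epsilon,\delta)$-DP on repetition-free corpora, and allow it to output up to $1.0001K$ pieces. Then there is a repetition-free corpus $D$ of at most $\rho b\ell K/\epsilon$ examples on which its excess under WordPiece segmentation is at least*
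$$\max\left\{10^{-7}\,\frac{\rho b\,N\ell K}{\epsilon},\ \ \frac{\mathrm{OPT}_K(D)}{2000}\right\}.$$

*Proof.* **Parameters.** Set
$$R=2^b,\qquad H=\lfloor\ell/2\rfloor,\qquad T=\lfloor0.333K\rfloor,\qquad S=\lfloor1.0001K\rfloor-3T,$$
$$J=\left\lfloor\frac K{4000M}\right\rfloor,\qquad d=Jbk,\qquad \lambda=\lceil dN/T\rceil,\qquad W=gH\lambda .$$
The hypotheses give $d\ge\rho bK/8000$, and hence $dN\ge T$. They also give $S\le0.0011K+3$. Consequently
$$N\le T,\qquad \lambda\le2dN/T,\qquad S\le T/300,\qquad H\ge100q. \tag{3}$$

**Tails and anchors.** Each *tail* $\tau\in[T]$ consists of two strings $A_\tau,B_\tau$, each made of $H$ distinct new letters. Let $B_\tau[1]$ denote the first letter of $B_\tau$. The tail has three *pinned* pieces,
$$\diamond A_\tau,\qquad B_\tau,\qquad\diamond B_\tau[1].$$
Let $F$ be the set of all $3T$ pinned pieces. For each $f\in F$, create three anchor words, each consisting of its own new letter followed by $f$. This gives nine kinds of anchor word, with one word of each kind per tail. Pack each kind into at most $2T/N$ examples, and take $W$ copies of these examples.

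**Probes.** For $\nu\in[N]$, $j\in[J]$, $x\in[M]$ and $\beta\in[b]$, introduce new letters $o_\nu$, $c_{j,x}$, $z_{x,\beta}$ and $r_{x,0},\dots,r_{x,2R}$. Define the *block*
$$\Gamma_{j,\beta,x}=\diamond\;c_{j,x}\;r_{x,0}\,r_{x,1}\cdots r_{x,2R}\;z_{x,\beta}.$$
The indices are the $d$ triples $u=(j,\beta,i)$ with $i\in[k]$. Let $Y_{u,\nu}$ be the letter $o_\nu$ followed by the blocks $\Gamma_{j,\beta,x}$ for $x\in Q_{i,\nu}$, in any fixed order.

List the pairs $(u,\nu)$ lexicographically and assign tails to them cyclically. Each tail is used at most $\lambda$ times, and pairs with the same $u$ receive different tails. If $(u,\nu)$ receives the tail $\tau$, then the $\nu$-th words of $X_{u,0}$ and $X_{u,1}$ are, respectively,
$$Y_{u,\nu}\diamond A_\tau\qquad\text{and}\qquad Y_{u,\nu}\diamond B_\tau .$$

Only $\diamond$ repeats within an example. Words have at most $2+q(2R+4)+H\le\ell$ letters. The tails use at most $\ell K/3$ letters and the remaining letters number at most $4K$, so the alphabet is large enough. By (3), the number of examples in $D_s$ is at most
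$$18WT/N+gd\le37gHd\le\rho b\ell K/\epsilon .$$

**A good vocabulary.** Given $s$, encode the $k$ bits $s_{j,\beta,\cdot}$ for each pair $(j,\beta)$. Let $\alpha_{j,x}\in\{0,\dots,R-1\}$ be the integer whose $\beta$-th binary digit is $\mathrm{Enc}(s_{j,\beta,\cdot})_x$. Take $F$ together with the following pieces.

- *Entry pieces.* For each $j$, $x$ and $\pi\in\{0,1\}$, take $c_{j,x}\,r_{x,0}\cdots r_{x,\,2\alpha_{j,x}+\pi}$, preceded by $\diamond$ if $\pi=0$.
- *Exit pieces.* For each $x$, $\beta$, $\pi\in\{0,1\}$ and $\alpha\in\{0,\dots,R-1\}$, take $r_{x,\,2\alpha+\pi+1}\cdots r_{x,2R}\,z_{x,\beta}$, followed by $\diamond$ if $\pi$ differs from the $\beta$-th digit of $\alpha$.

The exit pieces are shared by all $j$, so the total size is $3T+2JM+2RbM\le K$. Every anchor word takes two tokens.

On a probe word, WordPiece first emits $o_\nu$. Say that it reaches a block in state 0 if it stands at the block's $\diamond$, and in state 1 if it stands at the next letter. It reaches the first block in state 0.

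In state $\pi$, the only matching piece is the entry piece for $(j,x,\pi)$. After that, the only matching piece is the exit piece for $(x,\beta,\pi,\alpha_{j,x})$. The block thus takes two tokens and adds $\mathrm{Enc}(s_{j,\beta,\cdot})_x$ to the state modulo two. By (1), the state after the last block is $s_u$. If $s_u=0$, the rest of the word is the piece $\diamond A_\tau$. If $s_u=1$, it is the piece $B_\tau$. Therefore
$$\mathrm{OPT}_K(D_s)\ \le\ 18TW+gdN(2q+2)\ \le\ 37gHdN. \tag{4}$$

**An arbitrary vocabulary: anchors.** Let $|V|\le1.0001K$, and discard the pieces that occur in no word of the construction. Put $\mu=|F\setminus V|$, so that $|V\setminus F|\le S+\mu$.

Consider an anchor word for $f$ in which no initial piece of $V$ matches. It takes two tokens if $f\in V$, and at least three otherwise. Anchor words have distinct first letters, so initial pieces match in at most $S+\mu$ of them. Each such word falls short of the stated count by at most two. The anchors therefore take at least
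$$W\big(18T+3\mu-2(S+\mu)\big)=W(18T+\mu-2S) \tag{5}$$
tokens.

**An arbitrary vocabulary: probes.** Call a tail *intact* if its three pinned pieces are in $V$ and no other piece of $V$ contains a letter of $A_\tau$ or $B_\tau$. Every word, and hence every remaining piece, contains letters of at most one tail. So at most $\mu+(S+\mu)$ tails are not intact.

Suppose that $(u,\nu)$ has an intact tail $\tau$. No piece that starts inside $Y_{u,\nu}$ can extend beyond the last $\diamond$. WordPiece thus makes the same choices on both variants of the word until it leaves $Y_{u,\nu}$. It then stands at one of two places.

- *At the last $\diamond$.* On the variant ending in $B_\tau$, it takes $\diamond B_\tau[1]$ and then $H-1$ single letters.
- *At the letter after the last $\diamond$.* On the variant ending in $A_\tau$, it takes $H$ single letters.

So at least one variant takes $H$ or more tokens, whatever other pieces $V$ contains. Let $\varphi_{u,e}(V)$ count the words of $X_{u,e}$ that take at least $H$ tokens. We have shown that
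$$\sum_u\big(\varphi_{u,0}(V)+\varphi_{u,1}(V)\big)\ge dN-\lambda(2\mu+S). \tag{6}$$

**Summing up.** The probes of $D_s$ take at least $gH\sum_u\varphi_{u,s_u}(V)$ tokens. By (4), (5), (6) and Lemma 2, the excess averaged over $s$ is at least
$$\frac{gH}9\left(\frac{3dN}4-\lambda(2\,\mathbb E\mu+S)\right)+W(\mathbb E\mu-2S)-gdN(2q+2).$$
Since $W=gH\lambda$, the coefficient of $\mathbb E\mu$ is positive. Dropping that term and applying (3) leaves at least
$$\frac{gHdN}{12}-3WS-gdN(2q+2)\ \ge\ gHdN\left(\frac1{12}-\frac1{50}-\frac1{25}\right)\ \ge\ \frac{gHdN}{50}.$$
For some $s$ the excess is at least this average. The first claimed bound follows from $g\ge1/(2\epsilon)$, $H\ge\ell/3$ and $d\ge\rho bK/8000$. The second follows from (4). □

Combining Theorems 1 and 3 gives our main result.

**Corollary 2.** *Fix $0<\gamma\le1$ and $a>0$, and let $N$ be sufficiently large. Suppose that $\epsilon\le1$ and*
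$$\ell\ge N^\gamma,\qquad K\ge N^{1+\gamma},\qquad|\Sigma|\ge\ell K,\qquad\frac{\ell K\log N}{\epsilon}\le n\le N^a,\qquad N^{-a}\le\delta\le\frac{\epsilon}{60}.$$
*Then, under WordPiece segmentation, both $\mathcal E_{\rm rf}(n)$ and $\mathcal E(n)$ are*
$$\Theta\left(\frac{N\ell K\log N}{\epsilon}\right),$$
*with constants depending only on $\gamma$ and $a$.*

*Proof.* Theorem 1 gives the upper bound, since $\ell$, $n$ and $1/\delta$ are at most $N^a$. For the lower bound, let $p=2^b$ be the largest power of two not exceeding $N^{\gamma/4}$. Then $b=\Theta(\gamma\log N)$ and $t=O(1/\gamma)$. The code of Lemma 1 therefore has rate bounded below by a positive constant depending only on $\gamma$. We have $2^bq\le N^{\gamma/2}$ and $2^bM\le N^{1+3\gamma/4}$, so Theorem 3 applies for large $N$. Its corpus has at most $n$ examples because $\rho b\le\log N$. □

## 6 Discussion and Future Work

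We have determined the worst-case cost of privacy for a WordPiece vocabulary in the regime of Corollary 2. There, forbidding repetitions changes the cost by only a constant factor. This holds although the Gaussian histogram, applied to pieces, estimates every piece count of a repetition-free corpus to within $\tilde O(\ell\sqrt N/\epsilon)$. Better noise, thresholds or trainers cannot recover the $\sqrt N$ saving in this regime without further assumptions on the text.

The results have limits. Our corpora are artificial, their alphabets grow with $K$, and the constants are too small to say anything at $N=256$. We compare with the best vocabulary, which a non-private greedy trainer need not find, and we measure token count rather than downstream accuracy. The algorithm of Theorem 1 takes exponential time.

The case of constant word length remains open, but Theorem 2 shows what an improved algorithm would entail. A binary linear 5-query locally decodable code of length $M$, with constant noise tolerance and advantage, is an $(M,k,5,\Omega(M))$-code (Katz and Trevisan, 2000; see Janzer and Manohar, 2025, Section 2.1). With $K=2M$ and $\epsilon=1$, it forces excess $\Omega(kK)$ for words of at most 17 letters. An algorithm with excess $\tilde O(\sqrt NK)$ on such repetition-free corpora would therefore prove $k=\tilde O(M^{1/2})$. The best bound known to us is $\tilde O(M^{3/5})$ (Janzer and Manohar, 2025; Basu et al., 2025).

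## A The codes of Lemma 1

Let $\mathcal C$ be the space of functions $\mathbb F_p^t\to\mathbb F_2$ whose sum along every affine line is zero, and let $k$ be its dimension. The defining equations have coefficients in $\mathbb F_2$, so their solution space over $\mathbb F_p$ also has dimension $k$.

Every polynomial of total degree at most $p-2$ is a solution over $\mathbb F_p$, because $\sum_{z\in\mathbb F_p}z^e=0$ for $0\le e\le p-2$. Distinct polynomials of this degree define distinct functions. Hence
$$k\ge\binom{p-2+t}{t}\ge\frac{(p-1)p^{t-1}}{t!}\ge\frac{p^t}{2\cdot t!}.$$

Choose points $x_1,\dots,x_k$ such that evaluation at them is a bijection $\mathcal C\to\mathbb F_2^k$, and let $\mathrm{Enc}$ be its inverse. There are $(p^t-1)/(p-1)\ge N$ lines through $x_i$. Removing $x_i$ from them leaves pairwise disjoint sets of size $p-1$, each of which satisfies (1). □

## B The anchor words of Lemma 3

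Drop the subscript $x$ and write the core as $y=y'y''$. Let $c(P)$ be the number of tokens in shortest segmentations of the sixteen anchor words. Lower bounds on $c(P)$ apply to WordPiece as well.

Under either rule, the strings $y,\ \diamond y,\ y\diamond,\ \diamond y\diamond$ take $(2,1,1,2)$ tokens with $P^0$ and $(1,2,2,1)$ tokens with $P^1$. Their multiplicities are $(2,4,4,6)$, and the first letters add 16 tokens. The total is 40 in both cases, so $c(P)+7|P|=54$.

Only six continuing pieces occur in the anchor words: the four strings above, $\diamond y'$ and $y''\diamond$. Any other piece occurs in at most one anchor word, which has at most five letters. Deleting such a piece raises $c(P)$ by at most 4, and so lowers $c(P)+7|P|$ by at least 3. It therefore suffices to prove $c(P)+7|P|\ge55$ for subsets $P$ of the six pieces other than $P^0$ and $P^1$.

Let $\omega$ be the total multiplicity of those of the four strings that are absent from $P$. Then $c(P)\ge32+\omega$.

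- If $|P|\ge4$, then $c(P)+7|P|\ge60$.
- If $|P|=3$, then $\omega\ge2$, so $c(P)+21\ge55$.
- If $|P|=2$ and $\omega\ge10$, then $c(P)+14\ge56$. Apart from $P^0$ and $P^1$, the only pairs with $\omega<10$ are $\{\diamond y,\ \diamond y\diamond\}$ and $\{y\diamond,\ \diamond y\diamond\}$. Both have $c(P)=42$, so again $c(P)+14=56$.
- If $|P|=1$, then $c(P)$ is 52 for $y$, 48 for $\diamond y$ or $y\diamond$, 50 for $\diamond y\diamond$, and 58 for $\diamond y'$ or $y''\diamond$. In each case $c(P)+7\ge55$.
- If $P$ is empty, then $c(P)=68$. □
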